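\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}[1]{\lvert #1\rvert_{\circ}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Integral Consensus Control with Logarithmic Local Errors under Bounded Matched and Unmatched Disturbances on Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note studies $N$ double integrators that interact over a fixed directed graph with a spanning tree and are perturbed by matched and unmatched disturbances at the same time. Each agent measures its own velocity state and its local error, a weighted average of relative positions. We give a smooth controller that needs neither communication nor global knowledge of the graph. It combines a staircase-shaped coupling with two integral actions, one of which has a common vanishing gain. Constant disturbances of any size are rejected exactly. If the disturbances vary arbitrarily within a known bound $W$, the local errors are ultimately $O(W\log(2+\tau))$, where $\tau$ is a condition number of the Laplacian. This is $O(W\log N)$ for acyclic graphs and for balanced graphs with unit weights. On the directed chain, this order is optimal among controllers that use no absolute position and have a Lipschitz constant independent of $N$. On the same graph, identical stabilizing linear time-invariant controllers with our measurements incur errors of order at least $W\sqrt N$.
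\end{abstract}

\begin{IEEEkeywords}
Consensus, directed graphs, integral control, unmatched disturbances, string stability.
\end{IEEEkeywords}

\section{Introduction}
Vehicle formations, clock networks and power grids all rely on agents that reach an agreement from local measurements \cite{RB}. When sensing is unidirectional the interconnection is a directed graph, and agreement requires that this graph contain a spanning tree. Design is harder than in the undirected case. For instance, second-order protocols with fixed gains on relative states can lose stability as a directed network grows \cite{TBS}.

Disturbances are a second difficulty. Constant ones are classically removed by distributed integral action, see \cite{ADSJ} and, for recent work, \cite{Chen}. Our starting point is the paper of Romero and Navarro-Alarcon \cite{RN} on double integrators over a graph with a spanning tree. For constant \emph{matched} disturbances, they obtain consensus from own velocities and relative positions. For constant \emph{unmatched} disturbances, a second controller, which also feeds back the absolute position, synchronizes the agents to a harmonic orbit. Both designs are smooth and linear, and both gain conditions involve the whole Laplacian. Their theory does not cover time-varying disturbances.

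Once the disturbances vary in time, the question is how strongly the network amplifies them. Linear time-invariant strings with two integrators in the loop are known to amplify without bound as they grow \cite{SPH,MB}. Size-independent estimates have been obtained with further resources. The integral controller in \cite{SDMF} uses a reference state. Serial consensus \cite{HT1,HT2} uses multi-hop information to bound the transients due to initial conditions, and admits integral action. The protocols in \cite{SSN} reach a prescribed level of local error by adaptively increasing their gains. On the negative side, Farnam and Sarlette \cite{FS} showed that, without any velocity sensor, homogeneous sampled-data controllers incur local errors of order $N$, even if they are nonlinear. An unmatched disturbance can be read as a bounded error of the velocity sensor, so it lies between having an exact sensor and having none.

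The results closest to ours come from distributed computing. In gradient clock synchronization, introduced by Fan and Lynch \cite{FL}, Lenzen, Locher and Wattenhofer \cite{LLW} proved that the optimal skew between neighbors is logarithmic in the diameter. That theory treats first-order clocks on undirected graphs, and uses a switching rule based on the extreme offsets to the neighbors. Logarithmic bounds are also known for packet buffers on paths and trees \cite{DLNO,PR}. We borrow two ideas from \cite{FL,LLW}: a hierarchy of potentials, one per error level, and an adversary that concentrates the error on nested segments. To our knowledge, no bound of this kind has been published for general directed graphs with a single aggregated measurement per agent.

We make three contributions.
\begin{itemize}
\item One smooth controller with graph-independent gains achieves consensus under simultaneous constant matched and unmatched disturbances, without absolute positions. It uses a common vanishing integral gain, and the convergence is asymptotic.
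\item For arbitrary disturbances within a known bound $W$, the same controller ultimately confines the local errors to $O(W\log(2+\tau))$, with $\tau$ defined in \eqref{tau}. For a network that starts at rest in consensus, a suitable integral gain makes this bound valid at all times. This is the main result.
\item On the directed chain, every uniformly Lipschitz controller without absolute positions incurs local errors $\Omega(W\log N)$, even with communication along the edges. Identical stabilizing linear time-invariant controllers with our measurements incur $\Omega(W\sqrt N)$.
\end{itemize}

Section II sets up the problem, and Section III states and proves the results. Section IV evaluates the bounds on some graph families, and Section V concludes.

\paragraph*{Notation}
$\|\cdot\|$ is the maximum norm and $\one$ is a vector of ones. Scalar functions and inequalities act on vectors entrywise. Disagreement is measured by the seminorm
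\[
\osc{x}:=\min_{c\in\rea}\|x-c\one\|=\tfrac12\big(\max_i x_i-\min_i x_i\big).
\]
A stochastic matrix is nonnegative with unit row sums. It increases neither $\|\cdot\|$ nor $\osc{\cdot}$.

\section{Problem Formulation}
A Laplacian is a square matrix with nonpositive off-diagonal entries and zero row sums. The $N\ge2$ agents are coupled through a constant Laplacian $L=[\ell_{ij}]$. For $i\ne j$, the weight $a_{ij}=-\ell_{ij}$ is positive when agent $i$ senses agent $j$, which gives an edge from $j$ to $i$. Each agent that has neighbors divides its weights by their sum, which is a local operation. Hence $\ell_{ii}\in\{0,1\}$ and $A:=I-L$ is stochastic. The \emph{local error} of agent $i$ is
\[
z_i=\sum_{j\ne i}a_{ij}(x_i-x_j),\qquad\text{so that } z=Lx .
\]

\begin{assumption}\label{as}
Some agent can reach every other agent along directed edges, that is, the graph has a spanning tree.
\end{assumption}

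We use two known facts.

\begin{lemma}[\cite{RB}]\label{l1}
Under Assumption~\ref{as}, $\ker L=\rea\one$, and there is $v_\ell\ge0$ with $v_\ell^\top L=0$ and $v_\ell^\top\one=1$. Thus every $\delta\in\rea^N$ has the form $(v_\ell^\top\delta)\one+L\sigma$ for some $\sigma$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 1]{Mor}}]\label{l2}
Let $M(t)$ be a bounded and continuous family of Laplacians. Suppose that the edges of a fixed spanning tree have weights bounded away from zero. Then there are $C,\lambda>0$ such that the solutions of $\dot q=-M(t)q$ satisfy $\osc{q(t)}\le Ce^{-\lambda(t-s)}\osc{q(s)}$ for $t\ge s$.
\end{lemma}

The graph enters our estimates only through the condition number
\begin{equation}\label{tau}
\tau:=\max\{\osc{x}:\ \|Lx\|\le1\}.
\end{equation}
It is finite by Lemma~\ref{l1}, and $\tau\ge1/2$ because $\|Lx\|\le2\osc{x}$. The agents do not know $\tau$.

\paragraph*{Problem statement}
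The agents obey
\begin{equation}\label{plant}
\dot x_i=y_i+w_i(t),\qquad \dot y_i=u_i+d_i(t),
\end{equation}
with $x_i,y_i,u_i\in\rea$. The matched disturbance $d$ and the unmatched disturbance $w$ are measurable and bounded. We seek a smooth controller, fed only by $y_i$ and $z_i$, that achieves consensus when the disturbances are constant. When they vary, $\|z\|$ should grow as slowly as possible with the size of the network.

\section{Main Result}

\subsection*{Matched and Unmatched Disturbances}
Fix a design level $W>0$ and put $\kappa:=512\,W$. We call a continuous function $f:\rea\to\rea$ a \emph{staircase} if $f(0)=0$ and, for some $p\in[0,\kappa)$, it has slope $0$ on the intervals
\[
[\,p+k\kappa,\ p+k\kappa+\kappa/2\,],\qquad k\in\mathbb Z,
\]
and slope $2$ elsewhere. Then $f(s+\kappa)=f(s)+\kappa$, and $f(s)-s$ ranges over an interval of length $\kappa/2$ that contains $0$. If $f$ is a staircase, so are $-f(-\,\cdot)$ and $f(\cdot+c)-f(c)$.

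Let $f_0$ be the odd staircase with $p=\kappa/4$. Let $\varphi$ be its convolution with the centered Gaussian density of standard deviation $W/4$. Then $\varphi$ is smooth and odd, $\varphi'$ is periodic, and
\begin{equation}\label{phi}
0<\min\varphi'\le\varphi'\le2,\qquad |\varphi-f_0|\le W/2 .
\end{equation}
All agents use the same smooth gain $\varepsilon:[0,\infty)\to[0,1]$, with
\begin{equation}\label{eps}
\lim_{t\to\infty}\varepsilon(t)=0,\qquad\int_0^\infty\varepsilon(t)\,dt=\infty .
\end{equation}
The choice $\varepsilon(t)=1/(8+8t)$ meets every requirement below. Finally, define
\begin{align*}
\Gamma(t)&:=\kappa\big[10+\log_2\big(1+\min\{t,37\tau^2\}\big)\big],\\
\Gamma_\infty&:=\sup_{t\ge0}\Gamma(t)\le2\kappa\,(8+\log_2\tau).
\end{align*}

\begin{proposition}\label{p1}
Let Assumption~\ref{as} and \eqref{eps} hold, and apply to \eqref{plant} the controller
\begin{equation}\label{ctrl}
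\begin{aligned}
u_i&=-8\big[y_i+\varphi(z_i+\hat\delta_i)\big]-\hat d_i, & \hat d_i&=\theta_i+y_i,\\
\dot\theta_i&=8\big[y_i+\varphi(z_i+\hat\delta_i)\big], & \dot{\hat\delta}_i&=\varepsilon(t)z_i .
\end{aligned}
\end{equation}
For all initial states and all bounded disturbances, $\osc{x}$, $y$, $\theta$, $\hat\delta$ and $u$ are bounded. In addition:
\begin{itemize}
\item[(i)] If $d(t)$ and $w(t)$ converge to constant vectors of any size, then $\osc{x}\to0$, $\osc{y+w}\to0$ and $\hat d-d\to0$.
\item[(ii)] If $\limsup\|w(t)\|\le W$ and $\limsup\|d(t)-d^0\|\le W$ for some constant $d^0\in\rea^N$, then
\[
\limsup_{t\to\infty}\|z(t)\|\le2\Gamma_\infty,\quad\limsup_{t\to\infty}\osc{y(t)}\le\Gamma_\infty .
\]
\item[(iii)] Suppose that $x(0)\in\rea\one$ and $y(0)=\theta(0)=\hat\delta(0)=0$. If $\|w(t)\|\le W$, $\|d(t)\|\le W$ and $t\varepsilon(t)\le1/8$ for all $t$, then
\[
\|z(t)\|\le2\Gamma(t),\qquad\|y(t)\|\le\Gamma(t),\qquad t\ge0 .
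\]
\end{itemize}
\end{proposition}

The proof relies on three lemmas about an auxiliary system. Fix a staircase $f$. For $q=\col(X,\xi)\in\rea^{2N}$ write
\[
Y:=4(\xi-X),\qquad Z:=LX,
\]
and consider
\begin{equation}\label{aux}
\dot q=F(q)+e(t),\qquad F(q):=\col\big(Y,\,-Y-2f(Z)\big).
\end{equation}
Solutions with $e=0$ are called \emph{free}. They satisfy $\dot X=Y$ and $\dot Y=-8[Y+f(Z)]$. For every $\alpha\in[0,2]^N$, the matrix
\begin{equation}\label{M}
M_\alpha:=\begin{bmatrix}4I&-4I\\-4I+2\diag(\alpha)L&4I\end{bmatrix}
\end{equation}
is a Laplacian, because $\ell_{ii}\le1$. This is an instance of the known order preservation in overdamped second-order networks \cite{BM}. The first lemma gives a coarse estimate, polynomial in $\tau$.

\begin{lemma}\label{l3}
Let $q$ solve \eqref{aux}, let $\bar q$ be a free solution, and let $t\ge s$. Then
\begin{equation}\label{nonexp}
\osc{q(t)-\bar q(t)}\le\osc{q(s)-\bar q(s)}+\int_s^t\osc{e},
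\end{equation}
and the same holds with $\|\cdot\|$ in place of $\osc{\cdot}$. Furthermore,
\begin{multline}\label{coarse}
\osc{q(t)}\le2^{-\lfloor(t-s)/(36\tau^2)\rfloor}\osc{q(s)}\\
+72\tau^2\Big(\frac\kappa2+\sup_{[s,t]}\osc{e}\Big).
\end{multline}
\end{lemma}

\begin{proof}
We have $F(q)-F(\bar q)=-M_{\alpha(t)}(q-\bar q)$, where the $\alpha_i(t)\in[0,2]$ are difference quotients of $f$. The transition matrices of $-M_{\alpha(t)}$ are stochastic, so variation of constants gives \eqref{nonexp} in both versions.

Now let $M:=M_{\one}$, so that $-Mq=\col(Y,-Y-2Z)$. Write $M=4(I-P)$ with $P$ stochastic. Then $e^{-tM}=\sum_j\pi_jP^j$, where $\pi$ is the Poisson distribution of mean $4t$. Differentiating in $t$ and using the Cauchy--Schwarz inequality gives the classical estimate
\[
\|Me^{-tM}\|\le\frac1t\sum_j\pi_j|j-4t|\le\frac2{\sqrt t}.
\]
For any $q$, both $\|Y\|$ and $\|Z\|$ are at most $\|Mq\|$. Hence
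\[
\osc{q}\le\osc{X}+\tfrac14\|Y\|\le(\tau+\tfrac14)\|Mq\|\le\tfrac32\tau\|Mq\|.
\]
Since $M\one=0$, it follows that $\osc{e^{-tM}q}\le3\tau t^{-1/2}\osc{q}$. Thus $e^{-tM}$ halves $\osc{\cdot}$ in time $36\tau^2$. Finally, $F(q)+Mq=\col(0,2Z-2f(Z))$ has seminorm at most $\kappa/2$. Variation of constants yields \eqref{coarse}.
\end{proof}

Next we introduce the error levels. For real $k\ge0$ put $p_k:=p+k\kappa$ and $g_k:=f(p)+k\kappa$, and define
\begin{align*}
D_k&:=\big\{q:\ Y_i+g_k\ge0,\ Z_i+\tfrac14(Y_i+g_k)\le p_k\ \ \forall i\big\},\\
\Psi_k(q)&:=\min_{\bar q\in D_k}\|q-\bar q\|.
\end{align*}
For integer $k$, $f$ equals $g_k$ on $[p_k,p_k+\kappa/2]$. The polyhedron $D_k$ is invariant under translations by $\rea\one$, so $\Psi_k$ is $1$-Lipschitz for $\osc{\cdot}$. It contains $\rea\one$, because $0\le f(p)\le2p$. Hence $\Psi_k(q)\le\osc{q}$. The constraints are affine in $(q,k)$, which gives
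\begin{equation}\label{mid}
\tfrac12D_k+\tfrac12D_{k+1}\subset D_{k+1/2}.
\end{equation}
A displacement of norm $\kappa/8$ changes $Y_i$ by at most $\kappa$, and $Z_i+Y_i/4$ by at most $\kappa/2$. So $D_{k+1}$ contains the closed $\kappa/8$-neighborhood of $D_k$, and
\begin{equation}\label{drop}
\Psi_{k+1}\le\max\{\Psi_k-\kappa/8,\ 0\}.
\end{equation}

The second lemma is the only place where the flat steps are used. It shows that free motion removes half a level in a time controlled by the distance to the level below.

\begin{lemma}\label{l4}
Let $k\ge0$ be an integer.
\begin{itemize}
\item[(a)] $D_k$ is forward invariant for free solutions.
\item[(b)] Let $k\ge1$, and let $q$ be a free solution with $q(0)\in D_{k+1/2}$ and $\Psi_{k-1}(q(0))\le b$. Then $\Psi_k(q(t))\le\kappa e^{-8t}/8$ for all $t\ge\frac12+2b/\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $\rho=0$ in case (a), where $q(0)\in D_k$, and $\rho=\kappa/2$ in case (b). Set
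\[
\eta_i:=Y_i+g_k+\rho e^{-8t},\qquad r_i:=Z_i+\tfrac14\eta_i-p_k .
\]
Then $\eta(0)\ge0$ and $r(0)\le\rho\one$. Since $\dot Z=LY=\eta-A\eta$,
\begin{align*}
\dot\eta_i&=-8\eta_i+8\,[g_k-f(Z_i)],\\
\dot r_i&=-\eta_i-(A\eta)_i+2\,[g_k-f(Z_i)].
\end{align*}
With $Z_i=p_k+r_i-\eta_i/4$, this is an autonomous Lipschitz system in $(\eta,r)$.

Consider a point of the polyhedron $\{\eta\ge0,\ r\le\rho\one\}$. There $Z_i\le p_k+\kappa/2$, so $f(Z_i)\le g_k$. Thus $\dot\eta_i\ge0$ when $\eta_i=0$. If $r_i\ge0$, then $Z_i\ge p_k-\eta_i/4$, so $f(Z_i)\ge g_k-\eta_i/2$. Therefore
\begin{equation}\label{rdot}
r_i\ge0\quad\Longrightarrow\quad\dot r_i\le-(A\eta)_i\le0 .
\end{equation}
The vector field thus respects every active constraint, and the polyhedron is forward invariant by Nagumo's theorem \cite{Bla}. For $\rho=0$ this is (a).

For (b), let $\bar q$ be a free solution with $\bar q(0)\in D_{k-1}$ and $\|\bar q(0)-q(0)\|\le b$. By (a) and Lemma~\ref{l3}, $\bar Y\ge-g_{k-1}\one$ and $\|\bar q-q\|\le b$ at all times. Hence, for every $j$,
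\begin{equation}\label{flux}
\int_0^t\eta_j\ \ge\ X_j(t)-X_j(0)+g_kt\ \ge\ \kappa t-2b .
\end{equation}
Let $t\ge\frac12+2b/\kappa$ and suppose that $r_i(t)>0$. By \eqref{rdot}, $r_i$ is then positive on all of $[0,t]$. Since $A$ is stochastic, \eqref{rdot} and \eqref{flux} give $r_i(t)\le\kappa/2-\kappa t+2b\le0$, a contradiction. So $r(t)\le0$ and $\eta(t)\ge0$. This means that adding $\rho e^{-8t}/4$ to every $\xi_i(t)$ produces a point of $D_k$.
\end{proof}

The third lemma converts any bound on the global disagreement into a logarithmic bound on the local quantities.

\begin{lemma}\label{l5}
Let $q$ solve \eqref{aux} and let $R\ge0$. Consider the inequalities
\begin{gather}
\osc{e(t)}\le\kappa/128,\qquad\osc{q(t)}\le R,\label{hyp}\\
\max\{\|Y(t)\|,\|Z(t)\|\}\le\kappa\big[10+\log_2(1+R/\kappa)\big].\label{log}
\end{gather}
\begin{itemize}
\item[(a)] If \eqref{hyp} holds for the upper limits as $t\to\infty$, then \eqref{log} holds for all large $t$.
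\item[(b)] If $q(0)\in\rea\one$ and \eqref{hyp} holds on $[0,t_*]$, then \eqref{log} holds on $[0,t_*]$.
\end{itemize}
\end{lemma}

\begin{proof}
For integers $k\ge0$, let $b_k$ be the upper limit of $\Psi_k(q(t))$ in case (a), and its maximum over $[0,t_*]$ in case (b). Then $b_0\le R$, and the $b_k$ inherit \eqref{drop}. So $\mathcal K:=\{k:b_k\ge\kappa\}$ is a finite, possibly empty, initial segment of the nonnegative integers. We claim that
\begin{equation}\label{geo}
2^kb_k\le R\qquad\text{for all }k\in\mathcal K .
\end{equation}

If not, $2^kb_k$ is maximized over $\mathcal K$ at some $k\ge1$. Put $B:=b_k\ge\kappa$. By maximality, $b_{k-1}\le2B$. We also have $b_{k+1}\le8B/9$. Indeed, $b_{k+1}\le B/2$ if $k+1\in\mathcal K$, and otherwise
\[
b_{k+1}\le\min\{\kappa,B-\tfrac\kappa8\}\le\tfrac19\kappa+\tfrac89\big(B-\tfrac\kappa8\big)=\tfrac89B .
\]
Set $T:=7B/\kappa$. Then $T\ge7$ and $T\ge\frac12+6B/\kappa$. In case (a) let $s$ be large. In case (b) let $s\in[0,t_*-T]$ and omit the $o(1)$ terms below.

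Let $\bar q$ be the free solution that starts, at time $s$, from the midpoint of a point of $D_k$ and a point of $D_{k+1}$, each nearest to $q(s)$. By \eqref{mid}, $\bar q(s)\in D_{k+1/2}$. Moreover,
\[
\|\bar q(s)-q(s)\|\le\tfrac{17}{18}B+o(1),\qquad\Psi_{k-1}(\bar q(s))\le3B .
\]
Lemma~\ref{l4}(b) gives $\Psi_k(\bar q(s+T))\le e^{-56}B$. Combining this with \eqref{nonexp},
\begin{align*}
\Psi_k(q(s+T))&\le\Big(\frac{17}{18}+\frac7{128}+e^{-56}\Big)B+o(1)\\
&\le0.9992\,B+o(1).
\end{align*}
In case (b) it remains to cover the times $t\le\min\{T,t_*\}$. For these, \eqref{nonexp} with the constant free solution $q(0)$ gives $\Psi_k(q(t))\le\osc{q(t)}\le7B/128$. In both cases $b_k<B$, a contradiction. This proves \eqref{geo}.

Let $m:=\lceil\log_2(1+R/\kappa)\rceil$. Since $2^m\kappa>R$, \eqref{geo} implies $b_m<\kappa$. Applying \eqref{drop} eight times gives $q(t)\in D_{m+8}$ at the times in question. As $p,f(p)\le\kappa$, we obtain
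\[
Z_i\le(m+9)\kappa,\qquad Y_i\ge-(m+9)\kappa .
\]
The opposite bounds follow from the same argument for $-q$, which solves \eqref{aux} with the staircase $-f(-\,\cdot)$ and the input $-e$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p1}]
The closed loop is globally Lipschitz in the state, so solutions exist for all $t\ge0$. With $\tilde d:=d-\hat d$,
\begin{equation}\label{cl}
\dot{\hat d}=d-\hat d,\qquad\dot y=-8\big[y+\varphi(z+\hat\delta)\big]+\tilde d .
\end{equation}

\emph{Coordinates.} Let $c:=v_\ell^\top\hat\delta(0)$. By Lemma~\ref{l1}, $\hat\delta(0)=c\one+L\sigma(0)$ for some $\sigma(0)$. Define $\sigma$ by $\dot\sigma=\varepsilon x$, and put $X:=x+\sigma$. Then $\hat\delta=c\one+L\sigma$ and
\begin{equation}\label{filt}
z+\hat\delta=c\one+LX,\qquad\dot\sigma=\varepsilon\,(X-\sigma).
\end{equation}
So $\sigma(t)$ is a weighted average of $\sigma(s)$ and of the values of $X$ on $[s,t]$. By \eqref{eps}, the weight of $\sigma(s)$ tends to zero as $t\to\infty$.

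Take $f:=f_0(\cdot+c)-f_0(c)$, $Y:=y+f_0(c)\one$ and $\xi:=X+Y/4$. Then $q=\col(X,\xi)$ solves \eqref{aux} with $e=\col(e_1,e_2)$, where
\begin{align*}
e_1&=w+\varepsilon x-f_0(c)\one,\\
e_2&=e_1-2(\varphi-f_0)(c\one+Z)+\tilde d/4 .
\end{align*}
By \eqref{phi},
\begin{equation}\label{ebound}
\osc{e}\le\|w\|+\varepsilon\osc{x}+W+\|\tilde d\|/4 .
\end{equation}

\emph{Boundedness.} By \eqref{cl}, $\hat d$ is bounded. Choose $s$ such that $\varepsilon\le1/(288\tau^2)$ on $[s,\infty)$, and let $Q(t):=\max_{[s,t]}\osc{q}$. By \eqref{filt}, $\osc{x}\le2Q(t)+\osc{\sigma(s)}$ on $[s,t]$. Then \eqref{coarse} and \eqref{ebound} give $Q(t)\le C_0+Q(t)/2$, with $C_0$ independent of $t$. Hence $\osc{q}$, $\osc{\sigma}$ and $\osc{x}$ are bounded, and so are $y$, $\hat\delta$, $\theta$ and $u$. In particular,
\begin{equation}\label{van}
\varepsilon(t)\osc{x(t)}\to0 .
\end{equation}

\emph{Claim (i).} By \eqref{cl}, $\tilde d\to0$. Let $w^\infty:=\lim w(t)$. Since $\varphi$ is an increasing bijection of $\rea$, exactly one $\omega\in\rea$ satisfies
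\begin{equation}\label{omega}
v_\ell^\top\varphi^{-1}(w^\infty-\omega\one)=v_\ell^\top\hat\delta(0).
\end{equation}
Put $\zeta:=\varphi^{-1}(w^\infty-\omega\one)$. By Lemma~\ref{l1}, $\zeta=c\one+L\beta$ for some $\beta$. Define
\[
\tilde X:=X-\beta,\quad\tilde Y:=y+\varphi(\zeta),\quad\tilde q:=\col\big(\tilde X,\tilde X+\tfrac14\tilde Y\big).
\]
Then $z+\hat\delta=\zeta+L\tilde X$, and $\dot{\tilde q}=-M_{\alpha(t)}\tilde q+\tilde e$ with
\begin{gather}
\alpha_i(t)=\int_0^1\varphi'\big(\zeta_i+\vartheta\,(L\tilde X(t))_i\big)\,d\vartheta,\nonumber\\
\osc{\tilde e}\le\|w-w^\infty\|+\varepsilon\osc{x}+\|\tilde d\|/4 .\label{etil}
\end{gather}
The $\alpha_i$ are continuous and lie in $[\min\varphi',2]$. The graph of $M_\alpha$ has the edges $\xi_i\to X_i$, of weight $4$, and $X_j\to\xi_i$, of weight $2\alpha_ia_{ij}$. By Assumption~\ref{as}, these edges contain a fixed spanning tree with weights bounded away from zero. Since $\osc{\tilde e}\to0$ by \eqref{van}, Lemma~\ref{l2} gives $\osc{\tilde q}\to0$. Thus $\tilde Y\to0$, that is, $y+w\to\omega\one$. Also $\osc{X-\beta}\to0$, so $\osc{\sigma-\beta}\to0$ by \eqref{filt}. Therefore $\osc{x}=\osc{X-\sigma}\to0$.

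\emph{Claim (ii).} By \eqref{cl}, $\limsup\|\tilde d\|\le2W$. From \eqref{ebound} and \eqref{van}, $\limsup\osc{e}\le5W/2<\kappa/128$. Then \eqref{coarse} gives $\limsup\osc{q}\le37\kappa\tau^2$. By Lemma~\ref{l5}(a), $\|Y\|$ and $\|LX\|$ are eventually at most $\Gamma_\infty$. By \eqref{filt}, also $\limsup\|L\sigma\|\le\Gamma_\infty$. The claim follows from $z=LX-L\sigma$ and $\osc{y}\le\|Y\|$.

\emph{Claim (iii).} Here $c=0$, and we take $\sigma(0)=0$. So $q(0)\in\rea\one$, $Y=y$ and $\|\tilde d\|\le2W$. Fix $t$ and let $E:=\sup_{[0,t]}\osc{e}$. For $s\le t$, \eqref{nonexp} gives $\osc{q(s)}\le sE$, and then \eqref{filt} gives $\osc{x(s)}\le2sE$. Substituting in \eqref{ebound} yields $E\le5W/2+E/4$, so $E<4W=\kappa/128$. Together with \eqref{coarse}, this shows that $\osc{q}\le\kappa\min\{t,37\tau^2\}$ on $[0,t]$. By Lemma~\ref{l5}(b), $\|y\|$ and $\|LX\|$ are at most $\Gamma(t)$ on $[0,t]$. By \eqref{filt}, so is $\|L\sigma\|$, and the claim follows.
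\end{proof}

As in \cite{RN}, the final motion is determined by a weighted average over the network.

\begin{corollary}\label{c1}
In the setting of Proposition~\ref{p1}, let $d$ and $w$ be constant, and let $\omega$ solve \eqref{omega}. Then there is $x_\star\in\rea$ such that, for every $i$,
\[
x_i(t)-\omega t\to x_\star,\quad\hat d_i(t)\to d_i,\quad\varphi(\hat\delta_i(t))\to w_i-\omega .
\]
If $\hat\delta(0)=0$, then $\min_iw_i\le\omega\le\max_iw_i$. If also $w=0$, the agents come to rest at a common point.
\end{corollary}

\begin{proof}
The proof of (i) gives $\tilde d\to0$ and $\hat\delta\to\zeta$. The bounds on $\omega$ follow from \eqref{omega}, since $\varphi^{-1}$ preserves signs. For the positions, \eqref{filt} gives $\frac{d}{dt}\osc{\sigma-\beta}\le\varepsilon\osc{\tilde X}-\varepsilon\osc{\sigma-\beta}$ almost everywhere. Hence
\[
\int_s^t\varepsilon\osc{x}\le\osc{\sigma(s)-\beta}+2\int_s^t\varepsilon\osc{\tilde q}.
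\]
By Lemma~\ref{l2} and \eqref{etil},
\[
\int_s^t\osc{\tilde q}\le\frac C\lambda\Big(\osc{\tilde q(s)}+\int_s^t\big(\varepsilon\osc{x}+\|\tilde d\|\big)\Big).
\]
Now $\tilde d$ decays exponentially, and $2C\varepsilon/\lambda\le1/2$ on $[s,\infty)$ for large $s$. The two inequalities then show that $\osc{\tilde q}$ is integrable. So $\dot x-\omega\one=\tilde Y$ is integrable, and $x-\omega t\one$ converges. By (i), its limit lies in $\rea\one$.
\end{proof}

\subsection*{Limits Imposed by Unmatched Disturbances}
We now show that the logarithm cannot be removed. Take $d=0$ and the \emph{directed chain}, for which
\[
z_1=0,\qquad z_i=x_i-x_{i-1}\ \ (i\ge2),\qquad\tau=(N-1)/2 .
\]
Let $\chi_i$ collect $y_i$ and the controller state of agent $i$, of any finite dimension. Put $\chi_0:=0$, and consider closed loops of the form
\begin{equation}\label{gen}
\dot x_i=y_i+w_i,\qquad\dot\chi_i=\Phi_i(t,\chi_i,\chi_{i-1},z_i).
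\end{equation}
The controllers may be nonlinear, time-varying, different from one another and designed for the given $N$. Each may read the entire vector $\chi_{i-1}$ of its predecessor.

\begin{proposition}\label{p2}
Let every $\Phi_i$ be continuous, and $\Lambda$-Lipschitz in $(\chi_i,\chi_{i-1},z_i)$ for the maximum norm, with $\Lambda\ge1$. For every initial state there is a piecewise constant $w$ with $\|w(t)\|\le W$ such that
\[
\|z(t)\|\ge\frac{W}{32\Lambda}\log_2N
\]
at some time in every closed interval of length $N/(8\Lambda)$.
\end{proposition}

\begin{proof}
We first describe one move of the adversary. Take a segment of agents $m,\dots,m+n$ with $n\ge1$. Put $h:=n/(16\Lambda)$, and fix a time $T\ge2h$ and a sign $\varsigma=\pm1$. Add $\varsigma W$ to $w_1,\dots,w_m$ during $[T-2h,T-h)$.

By uniqueness of solutions, $\chi_1,\dots,\chi_m$ do not change, and $x_1,\dots,x_m$ undergo a common shift. This shift never exceeds $Wh$ in size and equals $\varsigma Wh$ at time $T$. Let $\Delta_j(s)$ be the norm of the change in $(x_j,\chi_j)$ at time $T-2h+s$. For $j>m$,
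\[
\Delta_j(s)\le\Lambda\int_0^s(\Delta_j+\Delta_{j-1}).
\]
Gronwall's inequality and induction give
\[
\Delta_{m+n}(s)\le Wh\,e^{\Lambda s}(\Lambda s)^n/n! .
\]
At $s=2h$ we have $\Lambda s=n/8$. Since $n!\ge(n/e)^n$, the right-hand side is then at most $Wh\,(e^{9/8}/8)^n\le Wh/2$. So the move increases the signed mean gap
\[
\varsigma\,[x_m(T)-x_{m+n}(T)]/n
\]
by at least $Wh/(2n)=W/(32\Lambda)$.

Let $K:=\lfloor\log_2(N-1)\rfloor$ and $T:=2^K/(8\Lambda)$. Begin with $w=0$ on $[0,T]$ and a segment with $n=2^K$. Choose $\varsigma$ so that its signed mean gap is nonnegative. Make the move, pass to the half of the segment that now has the larger signed mean gap, and repeat down to $n=1$. Halving in this way does not decrease the signed mean gap. The $K+1$ moves use disjoint time windows, since $h$ is halved each time, so $\|w\|\le W$. At the end, some $|z_i(T)|$ is at least $(K+1)W/(32\Lambda)$, and $K+1\ge\log_2N$.

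The construction applies to any initial state and time. We repeat it on $[T,2T]$, $[2T,3T]$, and so on, and note that $T\le N/(8\Lambda)$.
\end{proof}

Identical linear time-invariant controllers are far from this limit. The exponential case below is the classical string instability of \cite{SPH}.

\begin{proposition}\label{p3}
On the directed chain, let all agents use the same finite-dimensional linear time-invariant controller, with inputs $(y_i,z_i)$ and independent of $N$. Suppose that it exponentially stabilizes an agent whose predecessor is at rest. Then there is $c_0>0$ such that, for all large $N$ and zero initial states, some $w$ with $\|w(t)\|\le W$ yields
\[
\limsup_{t\to\infty}|z_N(t)|\ge c_0W\sqrt N .
\]
If the controller rejects constant unmatched disturbances, the growth is exponential in $N$.
\end{proposition}

\begin{proof}
Let $G(s)$ be the stable transfer function from $w_i-\dot x_{i-1}$ to $z_i$, and let $H:=1-sG$. Since $\dot z_i=y_i+w_i-\dot x_{i-1}$, the function $H$ is strictly proper and $\dot x_i=H\dot x_{i-1}+sGw_i$. With $w_1=w_N=0$,
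\[
z_N=-sG^2\sum_{j=2}^{N-1}H^{N-1-j}w_j .
\]
Take sinusoids $w_j$ of amplitude $W$ and frequency $\nu>0$, with phases that align all the terms. The steady-state amplitude of $z_N$ is
\begin{equation}\label{amp}
W\nu\,|G(\mathrm i\nu)|^2\sum_{k=0}^{N-3}|H(\mathrm i\nu)|^k .
\end{equation}
Suppose that $G(0)\ne0$. The function $|H(\mathrm i\nu)|^2$ is smooth and even, so it equals $1+O(\nu^2)$. For $\nu=N^{-1/2}$, \eqref{amp} is then of order $W\sqrt N$.

Suppose that $G(0)=0$, as the rejection of constants requires. Then $H$ is nonconstant and $H=1+O(s^2)$, so $|H|>1$ at some point of the open right half-plane near $0$. By the maximum modulus principle, $|H(\mathrm i\nu)|>1$ for some $\nu>0$. There $G(\mathrm i\nu)\ne0$, and \eqref{amp} grows exponentially in $N$.
\end{proof}

\begin{remark}
The control effort is logarithmic as well. By \eqref{ctrl} and \eqref{phi}, $\|u+\hat d\|\le8(\|Y\|+\|Z\|+\kappa)$. This is eventually at most $17\Gamma_\infty$ in case (ii), and always at most $17\Gamma(t)$ in case (iii).
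\end{remark}

\begin{remark}
The vanishing gain serves only to remove constant unmatched disturbances, and we claim no exponential rate in (i). With $\varepsilon\equiv0$ and $\hat\delta\equiv0$, the controller is time-invariant, and the proofs of (ii) and (iii) apply with $\sigma\equiv0$. If moreover $w=0$ and $d$ is constant, Lemma~\ref{l2} and \eqref{etil} give exponential consensus. This recovers the conclusion of \cite[Proposition 1]{RN} with graph-independent gains.
\end{remark}

\begin{remark}
The logarithmic bound concerns the local errors $z_i$. These are the gaps along the edges when each agent has at most one neighbor, and averages of such gaps otherwise. The lower bounds do not apply to controllers that measure absolute positions, such as the second controller of \cite{RN}.
\end{remark}

\section{Examples}
The results concern the growth of the errors with the network, so we illustrate them by estimating $\tau$ rather than by simulation. Throughout, $\|Lx\|\le1$.

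\subsection*{Acyclic Graphs}
Let agent $1$ be the root, and allow arbitrary weights. For $i\ne1$, $x_i$ is within $1$ of a convex combination of the positions of its neighbors. By induction, $|x_i-x_1|$ is at most the length of the longest directed path. Hence $\tau<N$, and Proposition~\ref{p1}(ii) gives $\limsup\|z\|\le4\kappa(8+\log_2N)$.

\subsection*{Balanced Graphs}
Suppose that, before normalization, the weights are $0$ or $1$ and each in-degree equals the corresponding out-degree. This includes undirected graphs and directed cycles. Let $\bar L$ be the unnormalized Laplacian, and translate $x$ so that $\|x\|=\osc{x}$. Then
\[
\frac{2\osc{x}^2}{N}\le\frac12\sum_{j\to i}(x_i-x_j)^2=x^\top\bar Lx\le N^2\osc{x}.
\]
The first inequality is Cauchy--Schwarz along a path between the extreme entries of $x$. Hence $\tau\le N^3/2$ and $\limsup\|z\|\le4\kappa(7+3\log_2N)$.

\subsection*{The Directed Chain}
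With $d=0$, the controller \eqref{ctrl} has the form \eqref{gen} with $\Lambda=42$. Let $\mathcal E_N$ be the supremum of $\limsup\|z\|$ over all $w$ with $\|w(t)\|\le W$. Propositions~\ref{p1} and \ref{p2} give
\[
\frac{W}{1344}\log_2N\le\mathcal E_N\le2048\,W\,(7+\log_2N).
\]
The left inequality holds for every controller \eqref{gen} with the same $\Lambda$. The constants have not been optimized, so the upper bound falls below $W\sqrt N$ only for very large $N$.

\section{Conclusions}
On any fixed directed graph with a spanning tree, a smoothed staircase coupling with integral action rejects constant matched and unmatched disturbances, without absolute positions, communication or graph-dependent gains. For time-varying disturbances within a known bound, its ultimate local errors grow only logarithmically with the condition number of the Laplacian. On the directed chain, no uniformly Lipschitz controller without absolute positions achieves a smaller order. We leave open the sharp constants, and whether the known bound and the common vanishing gain can be dispensed with.

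\begin{thebibliography}{99}
\bibitem{RB} W. Ren and R. W. Beard, \emph{Distributed Consensus in Multi-vehicle Cooperative Control}, Springer, London, 2008.
\bibitem{TBS} E. Tegling, B. Bamieh and H. Sandberg, Scale fragilities in localized consensus dynamics, \emph{Automatica}, vol. 153, 2023.
\bibitem{ADSJ} M. Andreasson, D. V. Dimarogonas, H. Sandberg and K. H. Johansson, Distributed control of networked dynamical systems: static feedback, integral action and consensus, \emph{IEEE Trans. Automatic Control}, vol. 59, no. 7, 2014.
\bibitem{Chen} F. Chen, Order-adaptive distributed integral control, arXiv:2609.00688, 2026.
\bibitem{RN} J. G. Romero and D. Navarro-Alarcon, Robust integral consensus control of multi-agent networks perturbed by matched and unmatched disturbances: the case of directed graphs, arXiv:2310.00262, 2023.
\bibitem{SPH} P. Seiler, A. Pant and K. Hedrick, Disturbance propagation in vehicle strings, \emph{IEEE Trans. Automatic Control}, vol. 49, no. 10, 2004.
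\bibitem{MB} R. H. Middleton and J. H. Braslavsky, String instability in classes of linear time invariant formation control with limited communication range, \emph{IEEE Trans. Automatic Control}, vol. 55, no. 7, 2010.
\bibitem{SDMF} G. F. Silva, A. Donaire, A. McFadyen and J. J. Ford, String stable integral control design for vehicle platoons with disturbances, \emph{Automatica}, vol. 127, 2021.
\bibitem{HT1} J. Hansson and E. Tegling, Closed-loop design for scalable performance of vehicular formations, \emph{IEEE Trans. Control of Network Systems}, 2025.
\bibitem{HT2} J. Hansson and E. Tegling, Performance bounds for multi-vehicle networks with local integrators, \emph{IEEE Control Systems Letters}, vol. 8, 2024.
\bibitem{SSN} A. A. Stoorvogel, A. Saberi and D. Nojavanzadeh, Scale-free $\delta$-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances, arXiv:2602.10523, 2026.
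\bibitem{FS} A. Farnam and A. Sarlette, Towards a comprehensive impossibility result for string stability, arXiv:1804.04858.
\bibitem{FL} R. Fan and N. Lynch, Gradient clock synchronization, \emph{Distributed Computing}, vol. 18, no. 4, 2006.
\bibitem{LLW} C. Lenzen, T. Locher and R. Wattenhofer, Tight bounds for clock synchronization, \emph{Journal of the ACM}, vol. 57, no. 2, 2010.
\bibitem{DLNO} S. Dobrev, M. Lafond, L. Narayanan and J. Opatrny, Optimal local buffer management for information gathering with adversarial traffic, \emph{ACM Symp. on Parallelism in Algorithms and Architectures}, 2017.
\bibitem{PR} B. Patt-Shamir and W. Rosenbaum, The space requirement of local forwarding on acyclic networks, \emph{ACM Symp. on Principles of Distributed Computing}, 2017.
\bibitem{Mor} L. Moreau, Stability of continuous-time distributed consensus algorithms, \emph{IEEE Conf. on Decision and Control}, 2004.
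\bibitem{BM} C. Baesens and R. S. MacKay, A novel preserved partial order for cooperative networks of units with overdamped second order dynamics, and application to tilted Frenkel--Kontorova chains, \emph{Nonlinearity}, vol. 17, 2004.
\bibitem{Bla} F. Blanchini, Set invariance in control, \emph{Automatica}, vol. 35, no. 11, 1999.
\end{thebibliography}

\end{document}
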